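\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Tb}{\mathbb{T}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\mathrm{dist}}

\title{\bf Limits of the pointwise computation of Koopman spectral projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an invertible probability-preserving system, the spectral projection of the Koopman operator onto an interval or a single frequency can be evaluated from one trajectory, by filters that converge almost everywhere. We investigate how far this extends to other sets of frequencies. We prove that it fails for every closed set whose boundary has positive length, and for some countable compact sets. No change of method repairs the failure: any algorithm, linear or not, that converges in measure to such a projection for all ergodic rotations of the two-torus and all binary observables is almost everywhere unbounded for a Baire-generic rotation and observable. In the other direction, we construct filters that converge almost everywhere, for all systems and all square integrable observables, whenever the boundary of the set has finite Cantor--Bendixson rank. For closed sets this is the best possible condition invariant under homeomorphisms of the circle: if the rank is infinite, then some homeomorphism carries the set to a counterexample. The construction of the filters rests on a version of Rota's maximal inequality with a complex parameter.
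\end{abstract}

\section{Introduction}
Spectral projections of the Koopman operator turn information about frequencies into functions on the state space. They yield the Koopman modes when the frequency set is a single eigenvalue~\cite{mezic}, and they replace the modes when the spectrum is continuous. Several methods approximate these projections in norm, or the associated spectral measures weakly; see, e.g., \cite{govindarajan,colbrookTownsend}. When the data consist of one trajectory, however, one needs to know whether the number computed at a given state converges as the record grows. This is a question of almost everywhere convergence.

For a single frequency the answer follows from the ergodic theorem. For intervals it is tied to the ergodic Hilbert transform, studied from this point of view by Campbell and Petersen~\cite{campbell} and by Lacey and Terwilleger~\cite{lacey}. Building on the latter work, Korda, Putinar and Mezi\'c~\cite[Theorem~7]{kpm} gave explicit filters that converge almost everywhere for intervals and singletons, and hence for their finite unions. Their theorem on convergence in norm applies to many more sets, including all closed ones. They point out that almost everywhere convergence may depend on how the filter coefficients are chosen~\cite[Remark~4]{kpm}. More general sets are needed as soon as one wants to isolate an infinite family of eigenvalues, or a Cantor set carrying singular continuous spectrum.

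This article shows that for some sets there is no good choice of coefficients, and no good nonlinear algorithm either. Such sets include all closed sets with boundary of positive length, as well as some countable compact sets. The obstruction already occurs for quasi-periodic motion with two frequencies, observed through a sensor with values in $\{0,1\}$. We also locate the topological threshold at which it appears. If finitely many rounds of removing isolated points exhaust the boundary of the set, then good filters exist. If the set is closed and this fails, then a homeomorphism of the circle turns it into a counterexample. The result of~\cite{kpm} covers the sets for which one round is enough.

The closest earlier work concerns the maximal operator over shrinking neighborhoods of $K$ frequencies. Bourgain~\cite{bourgain} bounded its norm by $O(\log^2K)$. Bourgain, Kostyukovsky and Olevski\u{\i}~\cite{bko} used Kolmogorov's theorem on rearranged Fourier series to show that the norm is not bounded independently of $K$, and we take from them the idea of exploiting a divergent rearrangement. Their lower bound concerns one prescribed family of multipliers. It leaves open the possibility of changing the shape of the filters, passing to a sparse subsequence, or adapting the filters to the data. The difference matters: our positive result covers sets that contain a small copy of every finite configuration of integers.

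To defeat all algorithms, we wait until the algorithm has committed to an answer and then perturb the system. This device is classical in the theory of universal prediction~\cite{bailey,ryabko}. Colbrook, Mezi\'c and Stepanenko~\cite{cms} used adversarial systems to prove that, on certain classes of systems, Koopman spectra and eigenvalues cannot be computed in one limit. The projections considered here can be computed in one limit in $L_2$; it is their pointwise computation that is impossible.

\section{Problem statement}
By a \emph{system} we mean an invertible measure-preserving transformation $T$ of a probability space $(X,\nu)$. We identify the unit circle with $\Tb=\mathbb{R}/\Zb$ and write $e(\theta)=e^{i2\pi\theta}$. The indicator function of $A$ is $I_A$, and $|A|$ denotes Lebesgue measure on $\Tb$ or $\Tb^2$.

\subsection{Spectral projections and filters}
The Koopman operator $Ug=g\circ T$ is unitary on $L_2(\nu)$, with spectral resolution $U=\int_\Tb e(\theta)\,dE(\theta)$. For a bounded Borel function $m$ on $\Tb$ we put $m[U]=\int m\,dE$. Then
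\begin{equation}\label{eq:spectral}
\|m[U]g\|_2^2=\int_\Tb|m|^2\,d\mu_g,\qquad \mu_g=\langle E(\cdot)g,g\rangle .
\end{equation}
The spectral projection onto a Borel set $A$ is $P_A=I_A[U]$. A trigonometric polynomial $p(\theta)=\sum_{|k|\le N}c_ke(k\theta)$ acts as a filter on the samples along a trajectory:
\[
(p[U]g)(x)=\sum_{|k|\le N}c_k\,g(T^kx).
\]
Consider sequences of trigonometric polynomials such that
\begin{equation}\label{eq:filters}
\deg p_N\le N,\qquad \sup_{N,\theta}|p_N(\theta)|<\infty,\qquad p_N(\theta)\to I_A(\theta)\ \text{ for all }\theta .
\end{equation}
They exist for every closed $A$. By (\ref{eq:spectral}) and dominated convergence, they satisfy $p_N[U]g\to P_Ag$ in $L_2(\nu)$.

\subsection{Admissible sets}
We call $A$ \emph{admissible} if some sequence satisfying (\ref{eq:filters}) has the property that
\[
p_N[U]g\to P_Ag\quad\nu\text{-almost everywhere}
\]
for every system and every $g\in L_2(\nu)$.

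For a closed set $D\subset\Tb$, let $D^{(0)}=D$ and let $D^{(k+1)}$ be the set of accumulation points of $D^{(k)}$. The (Cantor--Bendixson) \emph{rank} of $D$ is the least integer $r$ with $D^{(r)}=\emptyset$; it is infinite if there is no such integer. Sets of finite rank are countable. By~\cite[Theorem~7]{kpm}, the set $A$ is admissible if its boundary $\partial A$ has rank at most one.

We prove the following:
\begin{enumerate}
\item If $\partial A$ has finite rank, then $A$ is admissible (Theorem~\ref{thm:positive}).
\item If $A$ is closed and $|\partial A|>0$, then no algorithm computes $P_Ag$ almost everywhere for all ergodic rotations of $\Tb^2$ and all indicator functions $g$ (Theorems~\ref{thm:divergence} and~\ref{thm:fat}).
\item If $A$ is closed and $\partial A$ has infinite rank, then the same impossibility holds for the image of $A$ under some homeomorphism of $\Tb$ (Theorems~\ref{thm:divergence} and~\ref{thm:homeo}).
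\end{enumerate}
Section~\ref{sec:negative}, which contains the last two results, is independent of Sections~\ref{sec:maximal} and~\ref{sec:positive}.

\section{A maximal inequality for products of filters}\label{sec:maximal}
In this section we prove the estimate behind the positive result. For a sequence $(m_n)$ of bounded Borel functions on $\Tb$, let $\|(m_n)\|_*$ be the least $C\in[0,\infty]$ such that
\[
\Big\|\sup_n|m_n[U]g|\Big\|_1\le C\|g\|_2
\]
for all systems and all $g\in L_2(\nu)$. This quantity is subadditive. By (\ref{eq:spectral}), for bounded Borel $\psi$,
\begin{equation}\label{eq:rules}
\|(\psi m_n)\|_*\le\sup|\psi|\cdot\|(m_n)\|_*,\qquad
\|(m_n)\|_*^2\le\sup_\theta\sum_n|m_n(\theta)|^2 .
\end{equation}
If the last supremum is finite, then $\sum_n|m_n[U]g|^2$ is integrable, so $m_n[U]g\to0$ almost everywhere.

\subsection{The inequality on a finite product space}
Let $\Omega=\{1,\ldots,16\}^n$ carry the uniform measure. Let $Q_l$ be the operator that averages over the $l$-th coordinate, and for $\rho\in\mathbb{C}$ put
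\[
R_{l,\rho}=Q_l+\rho(\Id-Q_l).
\]
These operators commute, and $R_{l,\rho}R_{l,\rho'}=R_{l,\rho\rho'}$.

We use the general hypercontractivity theorem~\cite[Chapter~10]{odonnell}. It states that on a product of finite probability spaces, in each of which every point has mass at least $\lambda$, one has $\|\prod_lR_{l,\rho}h\|_4\le\|h\|_2$ for $0\le\rho\le3^{-1/2}\lambda^{1/4}$. Since these operators are positive, $h$ may be complex. Since $R_{l,\rho}$ is unitary on $L_2(\Omega)$ when $|\rho|=1$, we obtain
\begin{equation}\label{eq:hyper}
\|R_{1,\rho}\cdots R_{n,\rho}h\|_{L_4(\Omega)}\le\|h\|_{L_2(\Omega)},\qquad\rho\in\mathbb{C},\ |\rho|\le1/4 .
\end{equation}
The next proof combines (\ref{eq:hyper}) with chaining along stopping times, a method familiar from martingale jump inequalities (cf.~\cite{bourgain}).

\begin{lemma}\label{lem:cube}
There is an absolute constant $C_0$ such that, for all $n$, all $F:\Omega\to\mathbb{C}$ and all complex $\rho$ with $|\rho|\le1/8$,
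\[
\Big\|\max_{0\le t\le n}|R_{t+1,\rho}\cdots R_{n,\rho}F|\Big\|_{L_1(\Omega)}\le C_0\|F\|_{L_2(\Omega)} .
\]
\end{lemma}
\begin{proof}
Write $\|\cdot\|$ for the norm of $L_2(\Omega)$ and assume $\|F\|=1$. Let $u$ be a uniform random point of $\Omega$, and let $\Fc_t$ be generated by $u_1,\ldots,u_t$. Define an $\Fc_t$-measurable random element $H_t$ of $L_2(\Omega)$ by
\[
H_t(v)=(R_{t+1,1/2}\cdots R_{n,1/2}F)(u_1,\ldots,u_t,v_{t+1},\ldots,v_n).
\]
Put $S=R_{1,2\rho}\cdots R_{n,2\rho}$ and $G_t=(SH_t)(u)$. The quantity to be bounded is $\Eb\max_t|G_t|$. If $h$ is an $\Fc_t$-measurable random function that depends only on $v_{t+1},\ldots,v_n$, then (\ref{eq:hyper}) gives
\begin{equation}\label{eq:condHyper}
\Eb\big[\,|(Sh)(u)|^4\mid\Fc_t\big]\le\|h\|^4 .
\end{equation}

\emph{Step 1: the increments of $H$.} We have $H_t-H_{t-1}=d_t-b_t$, where
\[
d_t=H_t-Q_tH_{t-1},\qquad b_t=(\Id-Q_t)H_{t-1}.
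\]
By the definition of $R_{t,1/2}$, the function $d_t$ is obtained from $2b_t$ by substituting $v_t=u_t$. Hence the $d_t$ are martingale differences and $\Eb\|d_t\|^2=4\Eb\|b_t\|^2$. It follows that $\Eb\|H_t\|^2-\Eb\|H_{t-1}\|^2=3\Eb\|b_t\|^2$. As $\Eb\|H_n\|^2=1$, we get
\[
\|H_0\|\le1,\qquad\sum_t\Eb\|b_t\|^2\le\frac13,\qquad\sum_t\Eb\|d_t\|^2\le\frac43 .
\]
For each $u$ the $b_t$ are mutually orthogonal in $L_2(\Omega)$, because $Q_sb_s=0$ and $Q_sb_t=b_t$ for $s<t$. Doob's inequality and optional stopping therefore give
\begin{equation}\label{eq:energy}
\Eb\max_t\|H_t\|^2\le16,\qquad\Eb\sum_a\|H_{t_{a+1}}-H_{t_a}\|^2\le4
\end{equation}
for any stopping times $t_0\le t_1\le\cdots\le n$.

\emph{Step 2: one scale.} For $j\ge0$, let $\Lambda_j$ consist of $0$ and of the successive first times at which $H$ is at distance more than $2^{-j}$ from its value at the preceding element of $\Lambda_j$. Then $\{t\in\Lambda_j\}\in\Fc_t$, and (\ref{eq:energy}) gives $\Eb\,\#\Lambda_j\le5\cdot4^j$.

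Let $\pi_j(t)$ be the largest element of $\Lambda_j$ not exceeding $t$; it is $\Fc_t$-measurable. Put $Q_{\le t}=Q_1\cdots Q_t$. For $s=\pi_j(t)$, the decomposition
\[
H_t-H_s=(H_t-Q_{\le t}H_s)-(\Id-Q_{\le t})H_s
\]
is orthogonal, so both terms have norm at most $2^{-j}$. Thus $|G_t-G_s|\le X_{j,t}+Y_{j,s}$, where
\[
X_{j,t}=\big|S(H_t-Q_{\le t}H_{\pi_j(t)})(u)\big|,\qquad
Y_{j,s}=\max_{s\le t\le t^*}\big|S(\Id-Q_{\le t})H_s(u)\big|,
\]
and $t^*$ is the largest $t\le n$ with $\|(\Id-Q_{\le t})H_s\|\le2^{-j}$.

By (\ref{eq:condHyper}), $\Eb[X_{j,t}^4\mid\Fc_t]\le2^{-4j}$. For a fixed $s$, both $t^*$ and $h=(\Id-Q_{\le t^*})H_s$ are $\Fc_s$-measurable, and $\|h\|\le2^{-j}$. For $s\le t\le t^*$ we have $S(\Id-Q_{\le t})H_s=Sh-Q_{\le t}Sh$, and $Q_{\le t}Sh$ is a reversed martingale in $t$. Doob's inequality in $L_4$ and (\ref{eq:condHyper}) give $\Eb[Y_{j,s}^4\mid\Fc_s]\le(7/3)^42^{-4j}$. Consequently
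\begin{equation}\label{eq:oneScale}
\Eb\max_{t\in\Lambda_{j+1}}|G_t-G_{\pi_j(t)}|^4
\le8\,\Eb\sum_{t\in\Lambda_{j+1}}X_{j,t}^4+8\,\Eb\sum_{s\in\Lambda_j}Y_{j,s}^4\le C\,4^{-j}
\end{equation}
with an absolute constant $C$.

\emph{Step 3: summation over scales.} The $H_t$ take finitely many values, so $G_t=G_{\pi_j(t)}$ for all $t$ once $j$ is large. Hence
\[
\max_t|G_t|\le\max_{t\in\Lambda_0}|G_t|+\sum_{j\ge0}\max_{t\in\Lambda_{j+1}}|G_t-G_{\pi_j(t)}| .
\]
By (\ref{eq:oneScale}), the expectation of the sum is at most $C^{1/4}\sum_j2^{-j/2}$. With the convention $0/0=0$, the first term is at most
\[
\max_t\|H_t\|\cdot\Big(\sum_{t\in\Lambda_0}|G_t|^2/\|H_t\|^2\Big)^{1/2}.
\]
Its expectation is at most $4\sqrt5$, by the Cauchy--Schwarz inequality, (\ref{eq:condHyper}) and (\ref{eq:energy}).
\end{proof}

\subsection{Transfer to the Koopman operator}
By an \emph{averaging filter} we mean a function $q(\theta)=|\sum_k\tau(k)e(k\theta)|^2$, where $\tau$ is a finitely supported probability measure on $\Zb$. Averaging filters take values in $[0,1]$, include the constant $1$, and are closed under products.

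For $z=0$ the next theorem follows from Rota's theorem~\cite{rota}, whose dilation idea we adapt. Allowing a disk of parameters lets us extract Taylor coefficients, in the spirit of Pisier's work on holomorphic semigroups~\cite{pisier}.

\begin{theorem}[Maximal inequality]\label{thm:rota}
If $q_1,q_2,\ldots$ are averaging filters and $z\in\mathbb{C}$ satisfies $|z|\le1/20$, then
\[
\Big\|\Big(\prod_{l\le n}\big(q_l+z(1-q_l)\big)\Big)_{n}\Big\|_*\le C_0 .
\]
\end{theorem}
\begin{proof}
Put $\rho=(16z-1)/15$, so that $|\rho|\le1/8$. In the $l$-th coordinate, $R_{l,\rho}$ acts by a $16\times16$ matrix with diagonal entries $z$ and row sums $1$. Fix $n$. For $t\le n$, let $k_t(u,v)$ be the matrix of $R_{1,\rho}\cdots R_{t,\rho}$ on $\Omega$.

Let $\tau_l$ be a measure defining $q_l$. Take independent random integers $\xi_{l,a}$ with law $\tau_l$, for $l\le n$ and $a\le16$, and put $\sigma(u)=\sum_l\xi_{l,u_l}$. For fixed $x$ and $\xi$, apply Lemma~\ref{lem:cube}, with the order of the coordinates reversed, to $F(u)=g(T^{\sigma(u)}x)$. Integrating and using the invariance of $\nu$, we obtain
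\[
\Eb_u\Eb_\xi\int_X\max_{t\le n}\Big|\sum_vk_t(u,v)\,g(T^{\sigma(v)}x)\Big|\,d\nu(x)\le C_0\|g\|_2 .
\]
Now replace $x$ by $T^{-\sigma(u)}x$ and move $\Eb_\xi$ inside the absolute value. This does not increase the left-hand side. The function inside becomes $m_t[U]g$, where
\[
m_t(\theta)=\sum_vk_t(u,v)\,\Eb_\xi\,e\big(\theta(\sigma(v)-\sigma(u))\big)=\prod_{l\le t}\big(z+(1-z)q_l(\theta)\big).
\]
Indeed, the expectation is a product over $l$, with factor $1$ if $v_l=u_l$ and $q_l(\theta)$ otherwise. Since $m_t$ does not depend on $u$, the result follows on letting $n\to\infty$.
\end{proof}

\begin{corollary}\label{cor:coeff}
Let $q_l$ be averaging filters, and let $\tilde q_l$ be Borel functions with $|\tilde q_l-q_l|\le2^{-l}$ everywhere. Let $\beta_{n,k}(\theta)$ be the sum of the coefficients of $1,z,\ldots,z^k$ in the polynomial
\begin{equation}\label{eq:product}
\prod_{l\le n}\big(\tilde q_l(\theta)+z(1-\tilde q_l(\theta))\big).
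\end{equation}
Then $\|(\beta_{n,k})_n\|_*<\infty$ for each $k$.
\end{corollary}
\begin{proof}
Let $|z|=1/20$ and $\psi_l=(1-z)(\tilde q_l-q_l)$. Then (\ref{eq:product}) equals
\[
\sum_{J\subset\{1,\ldots,n\}}\ \prod_{l\in J}\psi_l\prod_{l\le n,\,l\notin J}\big(q_l+z(1-q_l)\big).
\]
For each finite $J$, apply (\ref{eq:rules}) and Theorem~\ref{thm:rota}, with $q_l$ replaced by $1$ for $l\in J$. Summing over $J$ shows that the sequence (\ref{eq:product}) has $\|\cdot\|_*\le C_0\prod_{l\ge1}(1+2^{1-l})$. Cauchy's formula on the circle $|z|=1/20$ finishes the proof.
\end{proof}

\section{Filters for boundaries of finite rank}\label{sec:positive}
In this section we construct filters that converge almost everywhere. When the $\tilde q_l(\theta)$ are zeros and ones, $\beta_{n,k}(\theta)$ indicates whether at most $k$ of the first $n$ are zero. We therefore look for neighborhoods of a set $D$ such that the step at which a frequency leaves them can be detected by counting up to a fixed number.

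\subsection{Filters peaking on a finite set}
\begin{lemma}\label{lem:peak}
Let $F\subset\Tb$ be finite and nonempty, and let $\epsilon>0$. There is $\eta=\eta(F,\epsilon)>0$ such that, for every $\delta>0$, some averaging filter $q$ satisfies
\[
q>1-\epsilon\ \text{ on }F,\qquad q<\epsilon\ \text{ on }\{\theta:\delta\le\dist(\theta,F)\le\eta\}.
\]
\end{lemma}
\begin{proof}
For $k\in\Zb$ and a positive integer $L$, expand
\[
w(k)=\prod_{c\in F}(1+\cos2\pi kc)^L=\sum_{b\in\Gamma}w_b\,e(-kb),
\]
where $\Gamma\supset F\cup\{0\}$ is a finite subset of $\Tb$ and $w_0>0$. The sequence $k\mapsto(kc)_{c\in F}$ is equidistributed in a closed subgroup of $\Tb^F$. Thus, for $c\in F$, the ratio $w_c/w_0$ is the average of $e(x_c)$ over this subgroup with the weight $\prod_{c'}(1+\cos2\pi x_{c'})^L$. The weight concentrates at the origin as $L\to\infty$. We may therefore fix $L$ such that $|w_c/w_0|^2>1-\epsilon$ for all $c\in F$.

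Let $\eta$ be smaller than all distances between distinct points of $\Gamma$. Let $\tau$ be proportional to $w$ on $\{0,\ldots,M\}$. As $M\to\infty$, the associated filter tends to $|w_c/w_0|^2$ at $c\in F$, and to zero uniformly on compact sets disjoint from $\Gamma$. The set $\{\delta\le\dist(\cdot,F)\le\eta\}$ is one of these, so a large $M$ works.
\end{proof}

\subsection{Compact sets of finite rank}
\begin{proposition}\label{prop:closed}
Let $D\subset\Tb$ be closed and of finite rank. There are continuous functions $\chi_j:\Tb\to[0,1]$, each equal to $1$ near $D$, such that $\chi_j\to I_D$ pointwise and $\chi_j[U]g\to P_Dg$ almost everywhere, for every system and every $g\in L_2(\nu)$.
\end{proposition}
\begin{proof}
We may assume that the rank $r$ is at least one. For each $l\ge2$, choose positive integers $a_{l,0},\ldots,a_{l,3r}$ increasing so fast that the intervals
\begin{equation}\label{eq:zones}
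\{y\in[0,1]:2^{-l}<y^{a_{l,j}}<1-2^{-l}\},\qquad j=0,\ldots,3r,
\end{equation}
are pairwise disjoint. Then choose $\epsilon_l\in(0,2^{-l}]$ such that $(1-\epsilon_l)^{a_{l,j}}\ge1-2^{-l}$ for all $j$.

\emph{Step 1: the neighborhoods.} We construct finite sets $F_l\subset D$ and radii $\delta_l>0$ for $l\ge1$. Put $O_l=\{\dist(\cdot,F_l)<\delta_l\}$. Call $l$ a \emph{miss} for $\theta$ if $\theta\notin O_l$, and let $s_l(\theta)$ be the number of misses among $1,\ldots,l$. The function $s_l$ is upper semicontinuous. We maintain the property
\begin{equation}\label{eq:invariant}
s_l\le r-1-k\quad\text{on }D^{(k)},\qquad0\le k<r,
\end{equation}
which holds for $s_0=0$. Assuming it for $l-1$, put
\[
F_l=\bigcup_{k<r}\{\theta\in D^{(k)}:s_{l-1}(\theta)\ge r-1-k\}.
\]
The $k$-th set in this union is a closed subset of $D^{(k)}$ disjoint from $D^{(k+1)}$, so it is finite. Since $F_l\subset O_l$, property (\ref{eq:invariant}) holds for $l$, whatever $\delta_l$ is. Note that $F_1=D^{(r-1)}\ne\emptyset$. For $l\ge2$ we have $F_l\cap O_{l-1}=F_{l-1}$, because $s_{l-1}=s_{l-2}$ on $O_{l-1}$.

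Starting from $\delta_0=1$, we choose $\delta_l$ and averaging filters $q_l$ in turn. We require of $\delta_l$ that
\begin{enumerate}
\item[(i)] $\delta_l\le\delta_{l-1}/2$ and $\delta_l\le\eta(F_l,\epsilon_{l+1})$;
\item[(ii)] no point of $D$ is at distance exactly $\delta_l$ from $F_l$;
\item[(iii)] if $l\ge2$, every point of $F_l\setminus F_{l-1}$ is at distance more than $\delta_l$ from $O_{l-1}$;
\item[(iv)] if $l\ge3$, then $q_{l-1}>1-\epsilon_{l-1}$ within distance $\delta_l$ of $F_{l-2}$.
\end{enumerate}
We put $q_1=1$. For $l\ge2$, once $\delta_l$ is chosen, we take $q_l$ from Lemma~\ref{lem:peak} with the data $F_{l-1}$, $\epsilon_l$, $\delta_l$. Condition (ii) excludes only countably many radii. Condition (iii) holds for small $\delta_l$, by (ii) at the preceding step and the identity $F_l\cap O_{l-1}=F_{l-1}$. Condition (iv) holds for small $\delta_l$ by continuity.

For $l\ge2$ these choices give
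\begin{align}
q_l&<\epsilon_l&&\text{on }O_{l-1}\setminus O_l,\label{eq:small}\\
q_l&>1-\epsilon_l&&\text{on }O_{l-1}\cap O_l\cap O_{l+1}.\label{eq:large}
\end{align}
For (\ref{eq:small}), note that $\delta_l\le\dist(\theta,F_{l-1})<\delta_{l-1}$ on this set, and use (i). For (\ref{eq:large}), take $c\in F_{l+1}$ within $\delta_{l+1}$ of $\theta$. Two applications of (iii) show that $c\in F_l$ and then that $c\in F_{l-1}$. Hence (iv) applies at step $l+1$.

Let $V_n=\{s_n\le r-1\}$. These sets are open, decrease with $n$, and contain $D$. For $n\ge r$, every point of $V_n$ lies in one of $O_{n-r+1},\ldots,O_n$, and hence within $\delta_{n-r+1}$ of $D$. In particular $\bigcap_nV_n=D$.

\emph{Step 2: the maximal inequality.} We claim that
\begin{equation}\label{eq:maxV}
\|(I_{V_n\setminus D})_{n\ge1}\|_*<\infty .
\end{equation}
For $\theta\notin D$, let $m(\theta)$ be its $r$-th miss, so that $\theta\in V_n$ exactly when $n<m(\theta)$. Let $\ell(\theta)$ be the first index in the run of consecutive misses that ends at $m(\theta)$. At most $r$ integers $n$ satisfy $\ell(\theta)\le n<m(\theta)$. By the second inequality in (\ref{eq:rules}), it is therefore enough to prove (\ref{eq:maxV}) with $V_n\setminus D$ replaced by
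\[
V_n'=\{\theta\notin D:n<\ell(\theta)\}.
\]

Define $\tilde q_{l,j}$ from the averaging filter $q_l^{a_{l,j}}$ by rounding the values in $[0,2^{-l}]$ to $0$ and those in $[1-2^{-l},1]$ to $1$. Put $\tilde q_{1,j}=1$. For each $j$, Corollary~\ref{cor:coeff} applies to $(\tilde q_{l,j})_l$ and produces functions $\beta^{(j)}_{n,k}$.

Fix $\theta\notin D$ with $\ell=\ell(\theta)\ge2$; other points belong to no $V_n'$. By (\ref{eq:small}), $\tilde q_{\ell,j}(\theta)=0$ for all $j$. There are at most $r$ misses among $1,\ldots,\ell$. By (\ref{eq:large}), all but at most $3r$ indices $l<\ell$ therefore satisfy $\tilde q_{l,j}(\theta)=1$ for every $j$. Since the intervals (\ref{eq:zones}) are disjoint, each remaining index has $\tilde q_{l,j}(\theta)\notin\{0,1\}$ for at most one $j$.

As there are $3r+1$ values of $j$, there is a least $j=j(\theta)$ such that $\tilde q_{l,j}(\theta)\in\{0,1\}$ for all $l<\ell$. Let $k=k(\theta)\le3r$ be the number of zeros among these values. For this $j$, the polynomial (\ref{eq:product}) is one of $1,z,\ldots,z^k$ when $n<\ell$, and it is divisible by $z^{k+1}$ when $n\ge\ell$. Thus
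\[
I_{V_n'}=\sum_{j,k=0}^{3r}I_{\Theta_{j,k}}\,\beta^{(j)}_{n,k},
\]
where $\Theta_{j,k}$ is the Borel set on which $\ell(\theta)\ge2$, $j(\theta)=j$ and $k(\theta)=k$. These sets do not depend on $n$, so Corollary~\ref{cor:coeff} and (\ref{eq:rules}) prove (\ref{eq:maxV}).

\emph{Step 3: convergence.} Applying (\ref{eq:maxV}) to $P_{V_N\setminus D}\,g$ gives
\[
\Big\|\sup_{n\ge N}|P_{V_n\setminus D}\,g|\Big\|_1\le C\mu_g(V_N\setminus D)^{1/2}\longrightarrow0 .
\]
Hence $P_{V_n}g\to P_Dg$ almost everywhere. Choose $n_1<n_2<\cdots$ with $\overline{V_{n_{j+1}}}\subset V_{n_j}$, and continuous $\chi_j$ with $I_{V_{n_{j+1}}}\le\chi_j\le I_{V_{n_j}}$. Then $\sum_j|\chi_j-I_{V_{n_j}}|^2\le1$, so $\chi_j[U]g-P_{V_{n_j}}g\to0$ almost everywhere.
\end{proof}

\subsection{General sets}
\begin{theorem}[Convergent filters]\label{thm:positive}
Every set $A\subset\Tb$ whose boundary has finite rank is admissible.
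\end{theorem}
\begin{proof}
Let $D=\partial A$ have rank $r$, and take $\chi_j$ from Proposition~\ref{prop:closed}. Since $I_A$ is locally constant off $D$, the functions $(1-\chi_j)I_A$ are continuous. They converge pointwise to $I_{A\setminus D}$, and
\[
\big((1-\chi_j)I_A\big)[U]g=P_Ag-\chi_j[U]P_Ag\longrightarrow P_{A\setminus D}\,g
\]
almost everywhere. The sets $C_k=(A\cap D^{(k)})\cup D^{(k+1)}$ are closed and of finite rank, and
\[
I_{A\cap D}=\sum_{k<r}\big(I_{C_k}-I_{D^{(k+1)}}\big).
\]
Apply Proposition~\ref{prop:closed} to each set on the right and add the results. We obtain uniformly bounded continuous functions $m_j\to I_A$ with $m_j[U]g\to P_Ag$ almost everywhere, for all systems and all $g$. Replacing $m_j$ by a trigonometric polynomial within $2^{-j}$ of it preserves these properties, by the observation after (\ref{eq:rules}). Finally, we start the sequence with zeros and repeat its terms as often as needed for the $N$-th term to have degree at most $N$.
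\end{proof}

\section{Sets for which every algorithm fails}\label{sec:negative}
In this section the systems are the rotations $x\mapsto x+\alpha$ of $\Tb^2$ with Lebesgue measure. Their spectral projections are
\[
P_A^\alpha f=\sum_{\gamma\in\Zb^2:\ \gamma\cdot\alpha\in A}\hat f(\gamma)\,e(\gamma\cdot x).
\]
Let $\Ec$ be the set of ergodic $\alpha$, that is, those for which $1,\alpha_1,\alpha_2$ are rationally independent. Let $\Bc$ be the space of measurable subsets of $\Tb^2$ modulo null sets, with the metric $|B\triangle B'|$. The space $\Ec\times\Bc$ is completely metrizable, since $\Ec$ is a $G_\delta$ set and $\Bc$ is complete.

\subsection{Schemes and flexible sets}
A \emph{scheme} is a sequence of maps $\Phi_N$, each of which assigns to $(\alpha,B)\in\Ec\times\Bc$ a measurable function $\Phi_N(\alpha,B):\Tb^2\to\mathbb{C}$ and is continuous with respect to convergence in measure. The scheme is \emph{consistent} for $A$ if $\Phi_N(\alpha,B)\to P_A^\alpha I_B$ in measure for all $(\alpha,B)\in\Ec\times\Bc$.

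This covers every algorithm that works from a trajectory. Indeed, let $\Phi_N(\alpha,B)(x)$ be an arbitrary function of the bits $I_B(x+k\alpha)$, $|k|\le M_N$. A small change of $(\alpha,B)$ alters these bits only on a set of small measure, so $\Phi_N$ is continuous. The same holds if the algorithm decides from the bits themselves when to stop reading, provided that for each $(\alpha,B)$ it stops for almost every $x$. For closed $A$ consistent schemes exist, by (\ref{eq:filters}).

We call a closed set $A$ \emph{flexible} if, for every finite list of distinct integers $j_1,\ldots,j_n$, there are nonempty sets $Z_0,\ldots,Z_n\subset\Ec$ such that $Z_{k-1}\subset\overline{Z_k}$ for $1\le k\le n$ and
\begin{equation}\label{eq:flexible}
a+j_ih\in A\iff i>k,\qquad\text{for all }(a,h)\in Z_k\text{ and }1\le i\le n .
\end{equation}
In words, arbitrarily small perturbations of an arithmetic progression can move its terms out of $A$ one at a time, in any prescribed order. An algorithm that follows these perturbations has to pass through the tails of a rearranged Fourier series.

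\subsection{Two constructions of observables}
The first lemma is a finite form of Olevski\u{\i}'s theorem on divergent rearrangements, and the proof follows his use of the Haar system; see~\cite{olevskii}. We include it to obtain exactly the form that we need. The \emph{spectrum} of a trigonometric polynomial is the set of integers, or integer vectors, at which its coefficients are nonzero.

\begin{lemma}\label{lem:rearr}
For all $M,\epsilon>0$ there is an integer $J$ with the following property. For every $\eta>0$ there are a measurable $u:\Tb\to[-1,1]$ and trigonometric polynomials $w_1,\ldots,w_J$ with disjoint spectra, such that the tails $S_k=\sum_{i>k}w_i$ satisfy
\[
\|u-S_0\|_2<\eta,\qquad\Big|\Big\{\max_{0\le k\le J}|S_k|\le M\Big\}\Big|<\epsilon .
\]
\end{lemma}
\begin{proof}
Take an integer $b>\max(2M+3,2/\epsilon)$, and put $d=b^3$ and $J=2^d-1$. To the $J$ words $v$ of length less than $d$ in the letters $\pm1$ we assign distinct Rademacher functions $r_v$, chosen below. Put $C_\emptyset=\Tb$ and $C_{v,\pm1}=C_v\cap\{r_v=\pm1\}$. Almost every $t$ lies in $C_\omega$ for exactly one word $\omega$ of length $d$. The letters of $\omega$ are the steps of a simple random walk.

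Let $u_v=b^{-2}r_vI_{C_v}$ if all partial sums of $v$ have modulus less than $b^2$, and let $u_v=0$ otherwise. Then $u=\sum_vu_v$ is $b^{-2}$ times the walk stopped at $\pm b^2$, so $|u|\le1$. By Kolmogorov's inequality, the walk reaches $\pm b^2$ within $d$ steps with probability at most $d/b^4<\epsilon/2$.

Order the words by the value of $\sum_iv_i2^{-i}$. A proper prefix of $\omega$ has a larger value than $\omega$ exactly when the next letter is $-1$. Suppose that the walk $\omega$ does not reach $\pm b^2$. Then, on $C_\omega$, one of the tails of the ordered sum $\sum_vu_v$ equals $-b^{-2}$ times the number of letters $-1$ in $\omega$. Its modulus is at least $(d-b^2)/(2b^2)>M+1$.

It remains to choose the $r_v$, which we do in order of increasing length of $v$. Fix $\eta'>0$ with $J\eta'<\min(\eta,\epsilon/2)$. As the index of $r_v$ tends to infinity, $u_v$ tends weakly to zero. We can therefore choose $r_v$ so that $u_v$ is within $\eta'$ in $L_2$ of a trigonometric polynomial $w_v$ whose spectrum avoids all earlier ones. Then $\sum_v|u_v-w_v|\le1$ outside a set of measure less than $\epsilon/2$. Listing the $w_v$ by the value of $v$ finishes the proof.
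\end{proof}

The second lemma replaces a function by an indicator, in such a way that most of the error lies at frequencies away from a given set.

\begin{lemma}\label{lem:round}
Let $D\subset\Tb$ be closed and nowhere dense, and let $\alpha\in\Ec$. Let $g:\Tb^2\to[0,1]$ be measurable, $\phi\in L_2(\Tb^2)$ and $\eta>0$. There are $B\in\Bc$ and a trigonometric polynomial $p$ on $\Tb^2$ such that
\[
\|I_B-g-p\|_2<\eta,\qquad|\langle p,\phi\rangle|<\eta,
\]
and $\gamma\cdot\alpha\notin D$ for every $\gamma$ in the spectrum of $p$.
\end{lemma}
\begin{proof}
By approximation we may assume $g=\sum_ig_iI_{C_i}$, for a finite partition $(C_i)$ and numbers $g_i\in[0,1]$. The functions $\psi_i=I_{[0,g_i)}-g_i$ on $\Tb$ have mean zero. For $\lambda\in\Zb^2\setminus\{0\}$ let $B=\bigcup_i\{x\in C_i:\lambda\cdot x\in[0,g_i)\}$. Then
\[
I_B(x)-g(x)=\sum_iI_{C_i}(x)\,\psi_i(\lambda\cdot x).
\]
Define $p$ by replacing $I_{C_i}$ and $\psi_i$ in this sum by Fej\'er means of a large fixed order. All factors are bounded by one, and $\lambda\cdot x$ is uniformly distributed on $\Tb$. Hence the $L_2$ error can be made less than $\eta$ for all $\lambda\ne0$ at once.

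The polynomial $p$ is a combination of characters with frequencies $\gamma+k\lambda$, $k\ne0$. Neither the finite set of pairs $(\gamma,k)$ nor the coefficients depend on $\lambda$. In particular $\langle p,\phi\rangle\to0$ as $|\lambda|\to\infty$. The points $y\in\Tb$ such that $\gamma\cdot\alpha+ky\notin D$ for all these pairs form a nonempty open set. It contains $\lambda\cdot\alpha$ for infinitely many $\lambda$, and any sufficiently large such $\lambda$ works.
\end{proof}

\subsection{Divergence of consistent schemes}
\begin{theorem}[Divergence]\label{thm:divergence}
Let $A$ be a flexible closed set, and let $(\Phi_N)$ be a scheme consistent for $A$. Then, for all $(\alpha,B)$ in a dense $G_\delta$ subset of $\Ec\times\Bc$,
\[
\limsup_{N\to\infty}|\Phi_N(\alpha,B)(x)|=\infty\qquad\text{for almost every }x\in\Tb^2 .
\]
In particular, no scheme converges almost everywhere to $P^\alpha_AI_B$ for all $(\alpha,B)\in\Ec\times\Bc$.
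\end{theorem}
\begin{proof}
For a positive integer $K$, let $\mathcal{G}_K$ be the set of $(\alpha,B)$ such that $\sup_N|\Phi_N(\alpha,B)|>K$ on a set of measure greater than $1-1/K$. This condition is witnessed by finitely many $N$, so $\mathcal{G}_K$ is open. By Baire's theorem it suffices to show that $\mathcal{G}_K$ is dense.

Fix a nonempty open set $W_0\subset\Tb^2$, a set $B_0\in\Bc$, and $0<\epsilon<1/(4K)$. We find $(\alpha,B)\in\mathcal{G}_K$ with $\alpha\in W_0$ and $|B\triangle B_0|\le4\epsilon$. Choose $M$, then $J$ from Lemma~\ref{lem:rearr}, and then $\eta>0$, such that
\begin{equation}\label{eq:constants}
\epsilon^2M/2>K+2+4\epsilon^{-1/2},\qquad(J+1)(\eta+9\eta^2)\le\epsilon .
\end{equation}
Let $u$, $w_i$ and $S_k$ be given by that lemma.

List the spectrum of $w_1$, then that of $w_2$, and so on, and apply flexibility to this list. Keep only the initial set and the sets reached at the ends of the $J$ blocks, and relabel them $Z_0,\ldots,Z_J$. We still have $Z_{k-1}\subset\overline{Z_k}$. For $(a,h)\in Z_k$ and $j$ in the spectrum of $w_i$, we have $a+jh\in A$ exactly when $i>k$.

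\emph{Step 1: the observable.} Let $g_0=\epsilon+(1-2\epsilon)I_{B_0}$, and choose a trigonometric polynomial $p_0$ with $\|g_0-p_0\|_2<\eta$. Since $A$ is closed, $\partial A$ is nowhere dense. Hence there is an open ball $W_1\subset W_0$ on which $\gamma\cdot\alpha\notin\partial A$ for every nonzero $\gamma$ in the spectrum of $p_0$. On this ball, $P_A^\alpha p_0$ does not depend on $\alpha$.

Choose a positive integer $L$ with $LW_1=\Tb^2$, and put $\Zc_k=\{\alpha:L\alpha\in Z_k\}$. These sets lie in $\Ec$. The map $\alpha\mapsto L\alpha$ is open, so $\Zc_{k-1}\subset\overline{\Zc_k}$. Pick $\alpha^{(0)}\in\Zc_0\cap W_1$. The function
\[
g(x)=g_0(x)+\epsilon\cos(2\pi Lx_1)\,u(Lx_2)
\]
takes values in $[0,1]$ and satisfies $|g-I_{B_0}|\le2\epsilon$. Apply Lemma~\ref{lem:round} to $\partial A$, $\alpha^{(0)}$, $g$ and $\phi=1-2I_{B_0}$. We obtain a set $B$ and a polynomial $p_1$, and
\[
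|B\triangle B_0|=\langle I_B-I_{B_0},\phi\rangle\le2\epsilon+2\eta\le4\epsilon .
\]

On some open neighborhood $W\subset W_1$ of $\alpha^{(0)}$, the function $f_0=P_A^\alpha(p_0+p_1)$ does not depend on $\alpha$. It satisfies $\|f_0\|_2\le4$. Moreover, $I_B$ is within $3\eta$ in $L_2$ of $p_0+p_1+\epsilon\cos(2\pi Lx_1)S_0(Lx_2)$. If $L\alpha=(a,h)$, then $(L,jL)\cdot\alpha=a+jh$. For $\alpha\in W\cap\Zc_k$ we therefore have
\begin{equation}\label{eq:projection}
\Big\|P_A^\alpha I_B-f_0-\frac\epsilon2\big[e(Lx_1)S_k(Lx_2)+e(-Lx_1)\tilde S_\alpha(Lx_2)\big]\Big\|_2<3\eta,
\end{equation}
where $\tilde S_\alpha$ is some trigonometric polynomial in one variable.

\emph{Step 2: the rotation.} We choose $\alpha^{(k)}\in W\cap\Zc_k$ and integers $N_k$ inductively. Given $\alpha^{(k)}$, consistency and continuity provide $N_k$ such that
\begin{equation}\label{eq:commit}
\Big|\Big\{\big|\Phi_{N_k}(\alpha,B)-P_A^{\alpha^{(k)}}I_B\big|\ge1\Big\}\Big|<\eta
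\end{equation}
for all $\alpha$ in an open neighborhood of $\alpha^{(k)}$ in $\Ec$. We take this neighborhood inside $W$ and inside all the previous ones. If $k<J$, it meets $\Zc_{k+1}$, and we pick $\alpha^{(k+1)}$ in the intersection. The final point $\alpha=\alpha^{(J)}$ satisfies (\ref{eq:commit}) for all $k=0,\ldots,J$.

\emph{Step 3: the lower bound.} Apply (\ref{eq:projection}) at each $\alpha^{(k)}$, and use (\ref{eq:commit}), (\ref{eq:constants}) and Chebyshev's inequality. Outside a set of measure $2\epsilon$ we get, for all $k$,
\[
|\Phi_{N_k}(\alpha,B)(x)|\ge\frac\epsilon2\big|e(2Lx_1)S_k(Lx_2)+\tilde S_{\alpha^{(k)}}(Lx_2)\big|-4\epsilon^{-1/2}-2 .
\]
For $x_2$ outside a set of measure $\epsilon$, there is a least $k=k(x_2)$ with $|S_k(Lx_2)|>M$. A disk of radius $\epsilon$ meets the unit circle in a set of normalized length at most $\epsilon$. Hence, for this $x_2$ and $k$, the modulus on the right is at least $\epsilon M$ for $x_1$ outside a set of measure $\epsilon$. By (\ref{eq:constants}), $\max_k|\Phi_{N_k}(\alpha,B)|>K$ outside a set of measure $4\epsilon<1/K$. Thus $(\alpha,B)\in\mathcal{G}_K$.

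The last assertion follows because a scheme that converges almost everywhere to the projection for all $(\alpha,B)$ is consistent.
\end{proof}

\begin{remark}
For a single pair $(\alpha,B)$, a subsequence of any consistent scheme converges almost everywhere. Theorem~\ref{thm:divergence} shows that, for flexible $A$, no rule that always stops after reading finitely many samples can find such subsequences for all pairs, since its outputs would form another scheme.
\end{remark}

\subsection{Boundaries of positive length}
\begin{theorem}\label{thm:fat}
Every closed set $A\subset\Tb$ with $|\partial A|>0$ is flexible.
\end{theorem}
\begin{proof}
Let $G\subset\partial A\subset A$ be the set of Lebesgue density points of $\partial A$. Every point of $G$ is a density point of $G$. Given $j_1,\ldots,j_n$, let $Z_k$ be the set of $(a,h)\in\Ec$ such that $a+j_ih\notin A$ for $i\le k$ and $a+j_ih\in G$ for $i>k$.

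If $a\in G$ is irrational, then the set of $h$ for which all $a+j_ih$ lie in $G$ has density one at $0$. Only countably many $h$ give $(a,h)\notin\Ec$. Hence $Z_0\ne\emptyset$.

Let $(a,h)\in Z_{k-1}$, put $\theta_i=a+j_ih$, and let $\delta>0$ be small. Since $\theta_k\in\partial A$ and $A$ is closed, there is $s\in(-\delta,\delta)$ such that $\theta_k+s$ is irrational and outside $A$. For $|t|<\delta$ put $(a',h')=(a+s-j_kt,\,h+t)$, so that
\[
a'+j_ih'=\theta_i+s+(j_i-j_k)t .
\]
For $i=k$ this point is outside $A$. The same is true for $i<k$ when $\delta$ is small. For $i>k$ the point ranges over an interval of length at least $2\delta$ within distance $O(\delta)$ of $\theta_i$. It therefore lies in $G$ for a proportion of the values of $t$ that tends to one as $\delta\to0$.

Finally, $(a',h')\in\Ec$ exactly when $(\theta_k+s,h+t)\in\Ec$, which excludes countably many $t$. Thus $Z_k$ contains points arbitrarily close to $(a,h)$.
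\end{proof}

\subsection{Boundaries of infinite rank}
\begin{theorem}\label{thm:homeo}
If $A\subset\Tb$ is closed and $\partial A$ has infinite rank, then $\varphi(A)$ is flexible for some homeomorphism $\varphi$ of $\Tb$.
\end{theorem}
\begin{proof}
Write $D=\partial A$. We use words $\sigma=(\sigma_1,\ldots,\sigma_n)$ in the letters ``left'' and ``right'', and we write $\sigma'=(\sigma_2,\ldots,\sigma_n)$.

\emph{Step 1: trees.} We define a \emph{$\sigma$-tree} in an open interval $\Delta$ recursively. It has a root $c\in\Delta$, which forms level $0$. If $n\ge1$, it also has a $\sigma'$-tree in each of a sequence of open intervals, which have disjoint closures inside $\Delta$ and converge monotonically to $c$ from the side $\sigma_1$. Level $k$ is the union of the levels $k-1$ of these subtrees.

Each level lies in the closure of the next. Every open interval contains a $\sigma$-tree that avoids a prescribed countable set. Given $\sigma$-trees in $\Delta$ and $\Delta'$, some increasing homeomorphism $\overline\Delta\to\overline{\Delta'}$ maps each level of the first onto the same level of the second. Indeed, match the roots, match the subintervals by induction, and interpolate linearly on the remaining intervals.

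Put $D_\emptyset=D$, and let $D_\sigma$ be the set of points at which $D_{\sigma'}$ accumulates from the side $\sigma_1$. By induction, $D^{(n)}$ is the union of the $D_\sigma$ over words of length $n$. Say that a tree has \emph{type $i$} if its levels $k<i$ lie in $A$ and its levels $k\ge i$ lie outside $A$.

We claim that, for $c\in D_\sigma$ and $1\le i\le n$, every open interval around $c$ contains a $\sigma$-tree of type $i$ with root $c$. Points of $\partial A$ accumulate at $c$ from the side $\sigma_1$, and hence so do points of the open set $\Tb\setminus A$. For $i=1$ we can therefore place all the subintervals outside $A$. For $i>1$ we place them around points of $D_{\sigma'}$ and use trees of type $i-1$.

\emph{Step 2: one list.} Fix distinct integers $j_1,\ldots,j_n$ and an open interval $\Delta$ that contains infinitely many points of $D^{(n)}$. For some word $\sigma$ of length $n$, there are distinct points $c_1,\ldots,c_n\in D_\sigma\cap\Delta$. Label them so that they lie in the same order as $j_1,\ldots,j_n$. Take open intervals $\Delta_i\ni c_i$ with disjoint closures inside $\Delta$, and a $\sigma$-tree of type $i$ in $\Delta_i$.

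Choose a small irrational $h>0$ and an open interval $\Delta'$ of length less than $h$, such that all $\overline{\Delta'}+j_ih$ lie in $\Delta$, in the order of the $j_i$. Take a $\sigma$-tree in $\Delta'$ that avoids $\mathbb{Q}+\mathbb{Q}h$, and call its levels $X_0,\ldots,X_n$. By Step~1, some increasing homeomorphism $\varphi$ of $\overline\Delta$ maps level $k$ of the tree in $\Delta_i$ onto $X_k+j_ih$, for all $i$ and $k$. The sets $Z_k=X_k\times\{h\}$ lie in $\Ec$ and satisfy $Z_{k-1}\subset\overline{Z_k}$. They satisfy (\ref{eq:flexible}) for $\varphi(A)$, however $\varphi$ is extended to a homeomorphism of $\Tb$.

\emph{Step 3: all lists.} Enumerate the finite lists of distinct integers, and let $n_m$ be the length of the $m$-th. By compactness there is $c\in\bigcap_nD^{(n)}$, and every $D^{(n)}$ accumulates at $c$. Choose distinct points $y_m\in D^{(n_m+1)}\setminus\{c\}$ converging to $c$. Surround them by open intervals with disjoint closures and lengths tending to zero. The $m$-th interval contains infinitely many points of $D^{(n_m)}$. Define $\varphi$ on it by applying Step~2 to the $m$-th list, and let $\varphi$ be the identity elsewhere.
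\end{proof}

We can now state the precise sense in which Theorem~\ref{thm:positive} is optimal.

\begin{corollary}[Topological threshold]\label{cor:threshold}
For a closed set $A\subset\Tb$ the following are equivalent:
\begin{enumerate}
\item The boundary $\partial A$ has finite rank.
\item For every homeomorphism $\varphi$ of $\Tb$, the set $\varphi(A)$ is admissible.
\item For every homeomorphism $\varphi$ of $\Tb$, some scheme converges almost everywhere to $P^\alpha_{\varphi(A)}I_B$ for all $(\alpha,B)\in\Ec\times\Bc$.
\end{enumerate}
\end{corollary}
\begin{proof}
Homeomorphisms preserve boundaries and rank, so the first statement implies the second by Theorem~\ref{thm:positive}. The second implies the third because filters define schemes. The third implies the first by Theorems~\ref{thm:divergence} and~\ref{thm:homeo}.
\end{proof}

\section{Examples}
\begin{example}[Infinitely many lines or bands]
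Let $D_r\subset\Tb$ be the set of sums of $r$ elements of $\{0,1,1/2,1/3,\ldots\}$. It is closed and its accumulation points lie in $D_{r-1}$, so its rank is at most $r+1$. By Theorem~\ref{thm:positive}, every subset of $D_r$ is admissible. So is every union of intervals whose endpoints form a convergent sequence, however irregularly they are spaced.
\end{example}

\begin{example}[A countable set of frequencies]
A compact well-ordered subset of an arc with order type $\omega^\omega+1$ has infinite rank. By Theorem~\ref{thm:homeo}, some homeomorphic image $A$ of it is flexible. Here $P_Af=\sum_{\theta\in A}P_{\{\theta\}}f$ is an orthogonal series of eigenfunctions, and each term is computed almost everywhere by a harmonic average. Nevertheless, no scheme computes the sum almost everywhere for all $(\alpha,B)\in\Ec\times\Bc$.
\end{example}

\begin{example}[Cantor sets]
A Cantor set of positive length is its own boundary, so it is flexible by Theorem~\ref{thm:fat}. For every choice of filters satisfying (\ref{eq:filters}), there are thus an ergodic rotation of $\Tb^2$ and a set $B$ such that $p_N[U]I_B$ converges to $P_AI_B$ in $L_2$ and is unbounded at almost every point.
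\end{example}

\section{Conclusion}
The almost everywhere computation of Koopman spectral projections extends from finite unions of intervals and points to all sets whose boundary has finite Cantor--Bendixson rank. For closed sets, no weaker condition invariant under homeomorphisms of the circle suffices, and a boundary of positive length always makes the computation impossible. The obstruction applies to nonlinear and adaptive algorithms, and it is already present for binary observables of torus rotations.

These results do not classify individual closed sets whose boundary has length zero and infinite rank. In particular, we have not determined whether the middle-thirds Cantor set, which carries the singular continuous measure in the examples of~\cite{kpm}, is admissible. The filters of Theorem~\ref{thm:positive} also use very widely separated scales, and we make no claim about their numerical efficiency.

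\end{document}
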